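# Randomizing $n$ Qubits Without Ancilla Takes $n+2\log\frac1\epsilon\pm O(1)$ Bits of Key for $2^{-n/4}\le\epsilon\le\frac12$, but Fewer at $\epsilon=2^{-n/2}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dickinson and Nayak gave an explicit sequence of $16d/\epsilon^2$ Pauli operators that brings every state in dimension $d=2^n$ within trace distance $\epsilon$ of the completely mixed state. They conjectured that this number is optimal up to a constant factor. We show that the truth of the conjecture depends on $\epsilon$. At $\epsilon=d^{-1/2}$ it is false: we give an explicit sequence of Pauli operators that is shorter by a factor $\Omega(n/\log n)$.

We then prove the conjecture for all $d^{-1/4}\le\epsilon\le1/2$. In this range, every $\epsilon$-randomizing channel with $d$-dimensional input and output has $\Omega(d/\epsilon^2)$ Kraus operators. For all $1/d\le\epsilon\le1/2$ we obtain the weaker bound $\min\{d^2/3,\ \Omega(d/\epsilon^{3/2})\}$. Finally, we give upper and lower bounds for ciphertexts that are longer than the message.

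## 1 Introduction

### 1.1 The cost of encrypting quantum states

To hide an $n$-qubit message perfectly, two parties need $2n$ secret random bits, and the quantum one-time pad achieves this [1, 4]. Hayden, Leung, Shor, and Winter [11] found that about half as many suffice if the message is not entangled with the eavesdropper and an error $\epsilon$ is tolerated. Their randomized construction uses $n+\log n+2\log\frac1\epsilon+O(1)$ bits.

Ambainis and Smith [2] gave efficient schemes. One of them has key length $n+2\log\frac1\epsilon$, but appends a public random string to the ciphertext. Dickinson and Nayak [7] obtained $n+2\log\frac1\epsilon+4$ with an explicit scheme whose ciphertext has only $n$ qubits. They conjectured that this is optimal up to an additive constant.

Later work has strengthened the guarantees while keeping the same order of key length. Aubrun [3] showed that $O(d/\epsilon^2)$ Haar-random unitary operators randomize $d$-dimensional states even in the operator norm. Lancien and Winter [13] studied the compression of general channels. Desrosiers and Dupuis [6] allowed limited entanglement with the eavesdropper, and Temel and Škorić [19] made the key expansion faster.

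Much less is known about lower bounds. Counting dimensions shows that $d(1-\epsilon/2)$ unitary operators are necessary. For Pauli operators, Ref. [7] also gives the bound $\Omega(\min\{d^2,\ n/(\epsilon^2\log\frac1\epsilon)\})$. When $\epsilon=1/\mathrm{poly}(n)$, neither bound excludes a key of $n+O(1)$ bits.

In this article, we first improve the construction of Ref. [7]. Its analysis bounds the trace norm by the Frobenius norm. We avoid that step by using the Pauli operators whose $\mathrm Y$ factors satisfy a few parity checks. The output of the resulting map can be computed exactly, and for $\epsilon=2^{-n/2}$ it saves an unbounded number of key bits.

We then prove that no unbounded saving is possible when $\epsilon\ge2^{-n/4}$, for any scheme whose ciphertext has $n$ qubits. This range includes every constant, inverse polynomial, or subexponentially small error up to $1/2$. The difficulty is that a deviation from the completely mixed state may be large in Frobenius norm and yet small in trace norm. Two noncommutative Grothendieck inequalities let us attribute this effect to a single term, which resembles the transpose map. Complete positivity then limits the size of that term. The related noncommutative Khintchine inequalities were recently used by Regula and Cheng [16] to prove converses for randomness extraction.

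### 1.2 Preliminaries

Logarithms are to base 2, and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are universal. We write $\mathrm L(\mathbb C^d)$ for the space of $d\times d$ matrices, and $\|M\|_p$ for the $\ell_p$ norm of the singular values of $M$. Thus $p=1,2,\infty$ give the trace, Frobenius, and operator norms.

**Definition 1.1.** A completely positive map $R:\mathrm L(\mathbb C^d)\to\mathrm L(\mathbb C^d)$ is *$\epsilon$-randomizing* if $\|R(\rho)-\mathbb I/d\|_1\le\epsilon$ for every density matrix $\rho$.

We do not require $R$ to preserve the trace. A map has *$m$ Kraus operators* if it can be written as $R(\rho)=\sum_{i=1}^mV_i\rho V_i^\dagger$. Encryption without ancilla corresponds to the special case
$$R(\rho)=\frac1m\sum_{i=1}^mU_i\rho U_i^\dagger ,\tag{1}$$
where the $U_i$ are unitary and the index $i$ is the key. Let $k^*(n,\epsilon)$ be the least integer $k$ for which some map (1) on $n$ qubits with $m=2^k$ is $\epsilon$-randomizing.

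A *Pauli operator* is a tensor product of $n$ of the matrices $\mathrm I,\mathrm X,\mathrm Y,\mathrm Z$. Up to a phase it equals $\mathrm X^a\mathrm Z^b$ for a unique string $(a,b)\in\{0,1\}^{2n}$.

For the lower bounds we work with operators $M=\sum_{i,j}|i\rangle\langle j|\otimes M_{ij}$ on $\mathbb C^d\otimes\mathbb C^d$. The partial traces over the two factors are $\mathrm{Tr}_1$ and $\mathrm{Tr}_2$. The *partial transpose* is $M^\Gamma=\sum_{i,j}|j\rangle\langle i|\otimes M_{ij}$. It preserves Hermiticity and the Frobenius norm, and $\mathrm{Tr}(M^\Gamma N)=\mathrm{Tr}(MN^\Gamma)$.

We write $\widehat M$ for the linear map $|i\rangle\langle j|\mapsto M_{ij}$, and call $M$ its *Choi matrix*. If $\widehat M$ has $m$ Kraus operators, then $M$ is positive semidefinite of rank at most $m$. The norms $\|\widehat M\|_p$ are those of $\widehat M$ as an operator on the Hilbert space $(\mathrm L(\mathbb C^d),\|\cdot\|_2)$. Since $\mathrm{Tr}\,M(L\otimes L')=\mathrm{Tr}(\widehat M(L^{\mathsf T})L')$, we have
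$$\|\widehat M\|_2=\|M\|_2,\qquad \|\widehat M\|_\infty=\max_{\|L\|_2,\|L'\|_2\le1}|\mathrm{Tr}\,M(L\otimes L')|.\tag{2}$$

### 1.3 Statement of results

The constructions are described in Section 2.

**Theorem 1.1.** *Let $d=2^n$. In each case below, there is a sequence of $m$ Pauli operators for which the map (1) is $\epsilon$-randomizing. The number $m$ is a power of two, and $U_i$ can be computed from $i$ in time polynomial in $n$.*

*(a) For any $\epsilon\in(0,1]$, with $m<8d/\epsilon^2$.*

*(b) For any integer $t\ge1$ such that $t2^t\le n$, with*
$$m=\frac{d^2}{2^t},\qquad \epsilon=2^{2t+1}\,d^{-\frac12-\frac1{2(2^t-1)}}.$$

*(c) For $n\ge12$ and $\epsilon=d^{-1/2}$, with*
$$m\le\frac{8\log n+12}{n}\cdot\frac d{\epsilon^2}.$$

Part (a) only improves the constant of Ref. [7], by using a different classical small-bias set. Parts (b) and (c) use the new construction. In part (c), $m$ is $o(d/\epsilon^2)$ and also $o(d^2)$. The conjecture therefore fails there even if the conjectured key length is capped at $2n$.

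Sections 3 and 4 contain the proof of the lower bound.

**Theorem 1.2.** *There is a universal constant $c>0$ with the following property. Let $1/d\le\epsilon\le1/2$, and let $R$ be an $\epsilon$-randomizing map on $\mathrm L(\mathbb C^d)$ with $m$ Kraus operators. Then*

*(a) $m\ge c\,\min\{d/\epsilon^2,\ d^{4/3}/\epsilon^{2/3}\}$. In particular, $m\ge c\,d/\epsilon^2$ whenever $\epsilon\ge d^{-1/4}$.*

*(b) $m\ge\min\{d^2/3,\ c\,d/\epsilon^{3/2}\}$.*

This theorem covers every dimension, arbitrary unitary operators, and non-uniform keys. Together, the two theorems give the following. For the last item, take $t=1$ and $t=2$ in Theorem 1.1(b).

**Corollary 1.3.** *There is a universal constant $c'>0$ such that for all $n\ge12$:*

1. *$k^*(n,\epsilon)=n+2\log\frac1\epsilon\pm O(1)$ for $2^{-n/4}\le\epsilon\le\frac12$.*
2. *$k^*(n,\epsilon)\le n+2\log\frac1\epsilon-\log n+\log\log n+O(1)$ for $\epsilon=2^{-n/2}$.*
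3. *$k^*(n,\epsilon)=2n-1$ for $8\cdot2^{-n}\le\epsilon\le c'\,2^{-2n/3}$, whereas $k^*(n,\epsilon)\le2n-2$ for $\epsilon\ge32\cdot2^{-2n/3}$.*

Between $\epsilon=2^{-2n/3}$ and $\epsilon=2^{-n/4}$ our bounds do not match in general, and the optimal key length there remains open.

Last, we consider longer ciphertexts. We say that such a scheme has *error $\epsilon$* if, for every message, the ciphertext averaged over the key is within $\epsilon$ in trace norm of one fixed state. With a public string, as in Refs. [2, 6, 19], the saving of Theorem 1.1(c) extends to much larger errors.

**Corollary 1.4.** *For $2^{1-n/2}\le\epsilon\le2^{-5}$, there is an efficient scheme for $n$ qubits with error $\epsilon$ whose ciphertext consists of $n$ qubits and $O(n^2)$ classical bits, and whose key length is*
$$n+2\log\tfrac1\epsilon-\log\log\tfrac1\epsilon+\log\log\log\tfrac1\epsilon+O(1).$$

So the restriction on ciphertext length in Corollary 1.3(1) cannot be dropped. The lower bound does, however, degrade gradually.

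**Corollary 1.5.** *Let $2^{-n/4}\le\epsilon\le1/24$. Suppose that the scheme $R(\rho)=\sum_{i=1}^mp_i\,U_i(\rho\otimes\sigma_i)U_i^\dagger$ for $n$ qubits has error $\epsilon$, where $p$ is a probability distribution, the $U_i$ are unitary, and the $\sigma_i$ are states on $a$ qubits. Then $\log m\ge n+2\log\frac1\epsilon-2a-O(1)$.*

## 2 Explicit randomizing sets

In this section, we prove Theorem 1.1 and Corollary 1.4.

A set $S\subseteq\{0,1\}^{2n}$ is *$\delta$-biased* if $|\mathrm E_{x\in S}(-1)^{\langle u,x\rangle}|\le\delta$ for all $u\ne0$. For part (a) we need two known facts.

**Proposition 2.1** (Ambainis and Smith [2]). *The Pauli operators indexed by a $\delta$-biased subset of $\{0,1\}^{2n}$ define a $(\delta\sqrt d)$-randomizing map.*

**Proposition 2.2** (Gold [8]). *Let $k$ be odd, and let $\mathrm{tr}$ be the trace from $\mathrm{GF}(2^k)$ to $\mathrm{GF}(2)$. If $\alpha,\beta\in\mathrm{GF}(2^k)$ are not both zero, then $|\sum_x(-1)^{\mathrm{tr}(\alpha x+\beta x^3)}|\le2^{(k+1)/2}$.*

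**Proof** (of Theorem 1.1(a)). Let $k$ be the least odd integer with $2^k\ge2d/\epsilon^2$. Then $k>n$ and $2^k<8d/\epsilon^2$. If $k>2n$, use all the Pauli operators.

Otherwise, associate with each $x\in\mathrm{GF}(2^k)$ the string consisting of $x$ and the first $2n-k$ bits of $x^3$. Every non-trivial parity of this string equals $\mathrm{tr}(\alpha x+\beta x^3)$ for some $(\alpha,\beta)\ne(0,0)$. The bias is thus at most $\sqrt{2/2^k}\le\epsilon/\sqrt d$, and Proposition 2.1 applies. The field can be constructed in deterministic polynomial time [17]. ∎

The construction for part (b) rests on two identities for a $2\times2$ matrix $L$, which may be checked on the basis $\mathrm I,\mathrm X,\mathrm Y,\mathrm Z$:
$$\tfrac14(L+\mathrm XL\mathrm X+\mathrm ZL\mathrm Z+\mathrm YL\mathrm Y)=\tfrac12\mathrm{Tr}(L)\,\mathrm I,\qquad
\tfrac14(L+\mathrm XL\mathrm X+\mathrm ZL\mathrm Z-\mathrm YL\mathrm Y)=\tfrac12L^{\mathsf T}.\tag{3}$$
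They imply that one parity check on the $\mathrm Y$ factors in $w$ positions introduces an error term of trace norm $2^{-w}$. A single check on all $n$ positions gives the symmetric version of the Werner–Holevo channel [20]. To impose several checks, we need all their non-trivial sums to have large weight.

**Proposition 2.3.** *Let $t\ge1$ and $t2^t\le n$. One can compute in polynomial time a $t\times n$ matrix $G$ over $\mathrm{GF}(2)$ such that, for every non-zero $u\in\{0,1\}^t$, the Hamming weight of $uG$ satisfies*
$$|uG|\ge\frac n2+\frac n{2(2^t-1)}-t.$$

The matrix generates a punctured, repeated simplex code. It is described in Appendix B.

**Proof** (of Theorem 1.1(b) and (c)). For a Pauli operator $P$, let $y(P)\in\{0,1\}^n$ indicate the positions of its $\mathrm Y$ factors. Put
$$S=\{P: G\,y(P)=0\},\qquad m=4^n/2^t,\qquad \gamma=\sum_{u\ne0}2^{-|uG|}.$$
The indicator function of $S$ is $2^{-t}\sum_u(-1)^{\langle uG,\,y(P)\rangle}$. Hence, for any state $\rho$,
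$$\frac1m\sum_{P\in S}P\rho P=\sum_{u\in\{0,1\}^t}\ \frac1{4^n}\sum_P(-1)^{\langle uG,\,y(P)\rangle}P\rho P .$$
The term indexed by $u$ is a tensor product of the maps in (3), applied to $\rho$. The second map acts on the support of $uG$, and the first acts elsewhere.

This term therefore equals $2^{-|uG|}\tau_u$, where $\tau_u$ is the transpose of the reduced state of $\rho$ on the support of $uG$, tensored with the completely mixed state on the other qubits. The whole reduced state is transposed, so $\tau_u$ is a density matrix. We obtain
$$\frac1m\sum_{P\in S}P\rho P=\frac{\mathbb I}d+\sum_{u\ne0}2^{-|uG|}\tau_u .\tag{4}$$

Taking traces gives $|S|=(1+\gamma)m$. Let $U_1,\dots,U_m$ be the first $m$ elements of $S$ in lexicographic order. Omitting the other $\gamma m$ elements changes the left side of (4) by $\gamma$ in trace norm. The map (1) is therefore $2\gamma$-randomizing, and Proposition 2.3 gives
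$$2\gamma\le2^{2t+1}d^{-\frac12-\frac1{2(2^t-1)}}.$$

It remains to compute $U_i$. Let $G_j$ be the $j$-th column of $G$. Let $N_j(v)$ be the number of ways of choosing the factors in positions $j+1,\dots,n$ so that they contribute $v$ to $G\,y(P)$. Then $N_n$ is the indicator of $v=0$, and
$$N_{j-1}(v)=3N_j(v)+N_j(v+G_j).$$
This table has $(n+1)2^t=O(n^2)$ entries of $O(n)$ bits. It gives the number of elements of $S$ with any given prefix, so the factors of $U_i$ can be found one at a time. This proves (b).

For (c), take the largest $t$ with $(4t+2)2^t\le n$. Then $t\ge1$ and $n/(2(2^t-1))\ge2t+1$, so the error in (b) is at most $d^{-1/2}$. By maximality, $2^t>n/(8t+12)\ge n/(8\log n+12)$. ∎

For Corollary 1.4, we apply this map to a few qubits and treat the others by a standard decoupling calculation.

**Proof** (of Corollary 1.4). Let $\ell=\lceil2\log(2/\epsilon)\rceil$, so that $12\le\ell\le n$. Let $\{U_i\}$ be the sequence from Theorem 1.1(c) on $\ell$ qubits. Its error is at most $2^{-\ell/2}\le\epsilon/2$. The key consists of $i$ and a string $z\in\{0,1\}^{n-\ell}$. Its length is at most $n+\ell-\log\ell+\log\log\ell+O(1)$, as required.

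The sender picks a uniformly random Clifford operator $W$, which can be done efficiently [12]. She applies $(U_i\otimes\mathrm Z^z)W$ to the message and appends an $O(n^2)$-bit description of $W$.

Averaging over $z$ turns $W\rho W^\dagger$ into a state of the form $\sum_yq_y\,\rho_y\otimes|y\rangle\langle y|$. The quantum part of the ciphertext is therefore within $\epsilon/2$ of $\mathcal E(W\rho W^\dagger)$, where $\mathcal E$ randomizes the first $\ell$ qubits completely and measures the others.

The map $\mathcal E$ is the orthogonal projection onto the span of the operators $\mathbb I\otimes\mathrm Z^z$. Conjugation by $W$ permutes the non-identity Pauli operators up to sign, and sends each one to a uniformly random one. Thus
$$\mathrm E_W\left\|\mathcal E(W\rho W^\dagger)-\frac{\mathbb I}d\right\|_2^2=\frac{2^{n-\ell}-1}{d^2-1}\left\|\rho-\frac{\mathbb I}d\right\|_2^2\le\frac{2^{-\ell}}d .$$
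By Cauchy–Schwarz, the expected trace norm is at most $2^{-\ell/2}\le\epsilon/2$. So the whole ciphertext is within $\epsilon$ of a uniformly random description of $W$ tensored with $\mathbb I/d$. ∎

## 3 The structure of randomizing maps

In this section, we show that a randomizing map has a simple form once small parts of its input and output spaces are discarded.

**Definition 3.1.** A Hermitian operator $M$ on $\mathbb C^d\otimes\mathbb C^d$ is *$s$-light* if $M=M_+-M_-$, where $M_\pm\ge0$ and both partial traces of $M_++M_-$ are at most $s\mathbb I$.

The sum or difference of an $s$-light and an $s'$-light operator is $(s+s')$-light.

A *product projection* is an operator $\Pi=P\otimes Q$, where $P$ and $Q$ are orthogonal projections. In that case $\Pi^\Gamma=P^{\mathsf T}\otimes Q$ is also a product projection, and $\Pi M^\Gamma\Pi=(\Pi^\Gamma M\Pi^\Gamma)^\Gamma$ for all $M$. For $M\ge0$ we have
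$$\mathrm{Tr}_1(\Pi M\Pi)\le Q(\mathrm{Tr}_1M)Q,\qquad \mathrm{Tr}_2(\Pi M\Pi)\le P(\mathrm{Tr}_2M)P.\tag{5}$$
So the compression $M\mapsto\Pi M\Pi$ preserves $s$-lightness. By (2), it does not increase $\|\widehat M\|_\infty$.

The following elementary properties are proved in Appendix A.

**Proposition 3.1.** *If $M$ is $s$-light, then $\|M\|_1\le sd$, $\|\widehat M\|_\infty\le s$, and $\|M^\Gamma\|_\infty\le s$. Moreover, for every operator $H$,*
$$|\mathrm{Tr}\,H(M^\Gamma)^2|\le s^2d\,\|\widehat H\|_\infty .$$

We also need two theorems on operator algebras, which we state for matrices. In both, $\mathrm L(\mathbb C^d)$ carries the operator norm.

**Theorem 3.2** (Noncommutative little Grothendieck inequality; Pisier, and Haagerup [9]; see [15, Section 8]). *For every linear map $v$ from $\mathrm L(\mathbb C^d)$ to a Hilbert space, there are density matrices $\sigma_1,\sigma_2$ such that for all $L$,*
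$$\|v(L)\|^2\le\|v\|^2\left(\mathrm{Tr}\,\sigma_1L^\dagger L+\mathrm{Tr}\,\sigma_2LL^\dagger\right).$$

For $T=\sum_{i,j}|i\rangle\langle j|\otimes T_{ij}$, let $\mathrm{row}(T)$ and $\mathrm{col}(T)$ be the matrices obtained by arranging all $d^2$ blocks $T_{ij}$ in one row and in one column, respectively. Define
$$[T]=\max\{\|T\|_\infty,\ \|T^\Gamma\|_\infty,\ \|\mathrm{col}(T)\|_\infty,\ \|\mathrm{row}(T)\|_\infty\}.$$

**Theorem 3.3** (Haagerup and Pisier [10, Theorems 0.2 and 0.k]). *For every linear map $u:\mathrm L(\mathbb C^d)\to\mathrm L(\mathbb C^d)$ and every $T$, we have $[(\mathrm{id}\otimes u)(T)]\le4\|u\|\,[T]$.*

We can now state the main result of this section.

**Proposition 3.4.** *There is a universal constant $C\ge1$ with the following property. Let $R$ be an $\epsilon$-randomizing map on $\mathrm L(\mathbb C^d)$ with $m$ Kraus operators, where $\epsilon\ge1/d$, and put $s=C\epsilon$. Then there are a product projection $\Pi=P\otimes Q$, with $P$ and $Q$ of rank at least $0.99d$, and an operator $K\ge0$ of rank at most $m$, such that $H=K-\Pi/d$ satisfies:*

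1. *$\|H\|_\infty\le s$ and $\|\widehat H\|_\infty\le s$.*
2. *$H=A+B^\Gamma+E$, where $A$ and $B$ are $s$-light, and $E$ is Hermitian with $\|E\|_2\le s\sqrt d$.*

**Proof.** We decompose the Choi matrix, compress it, and then truncate its large eigenvalues.

*Decomposition.* Let $J$ be the Choi matrix of $R$. Then $J_0=J-\mathbb I/d$ is the Choi matrix of $\Delta(L)=R(L)-\mathrm{Tr}(L)\,\mathbb I/d$. Define the map $u$ by $\mathrm{Tr}(\Delta(L)L')=\mathrm{Tr}(L\,u(L'))$.

Since $R$ is $\epsilon$-randomizing, $|\langle\psi|u(L')|\psi\rangle|\le\epsilon\|L'\|_\infty$ for every unit vector $\psi$. The operator norm of a matrix is at most twice its numerical radius, so $\|u\|\le2\epsilon$. Let $|\Omega\rangle=\sum_i|i\rangle|i\rangle$, a vector of squared norm $d$. By Theorem 3.3, for every $T$,
$$|\mathrm{Tr}\,J_0T|=|\langle\Omega|(\mathrm{id}\otimes u)(T)|\Omega\rangle|\le8\epsilon d\,[T].$$

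The map $T\mapsto(T,T^\Gamma,\mathrm{col}(T),\mathrm{row}(T))$ embeds the norm $[\cdot]$ isometrically in a direct sum of four matrix spaces, equipped with the maximum of their operator norms. Extend the functional $T\mapsto\mathrm{Tr}\,J_0T$ to this sum by the Hahn–Banach theorem. The dual norm is the sum of the four trace norms, so we obtain $J_0=A_0+B_0^\Gamma+E'+E''$ with
$$\|A_0\|_1+\|B_0\|_1+\|\mathrm{row}(E')\|_1+\|\mathrm{col}(E'')\|_1\le8\epsilon d .$$

Replace $A_0$ and $B_0$ by their Hermitian parts. Put $E_0=E'+E''^\dagger$ and $D=(\mathrm{Tr}_1E_0E_0^\dagger)^{1/2}$. Then $\mathrm{Tr}\,D=\|\mathrm{row}(E_0)\|_1\le\|\mathrm{row}(E')\|_1+\|\mathrm{col}(E'')\|_1$. As $J_0$ is Hermitian,
$$J_0=A_0+B_0^\Gamma+\tfrac12(E_0+E_0^\dagger),\qquad \|A_0\|_1+\|B_0\|_1+\mathrm{Tr}\,D\le8\epsilon d.\tag{6}$$

As a map into $(\mathrm L(\mathbb C^d),\|\cdot\|_2)$, the map $u$ has norm at most $2\epsilon\sqrt d$. Theorem 3.2 thus provides states $\sigma_1,\sigma_2$ such that for all $L$,
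$$\|u(L)\|_2^2\le4\epsilon^2d\left(\mathrm{Tr}\,\sigma_1L^\dagger L+\mathrm{Tr}\,\sigma_2LL^\dagger\right).\tag{7}$$

*Compression.* For $L\ge0$ on $\mathbb C^d$, let $\mathrm{low}(L)$ be the span of the eigenvectors with eigenvalue at most $400\,\mathrm{Tr}(L)/d$. Its codimension is at most $d/400$. Let $P_1$ and $Q_1$ be the projections onto
$$\mathrm{low}\big(\mathrm{Tr}_2|A_0|+(\mathrm{Tr}_2|B_0|)^{\mathsf T}\big)\quad\text{and}\quad\mathrm{low}\big(\mathrm{Tr}_1(|A_0|+|B_0|)\big)\cap\mathrm{low}(D)\cap\mathrm{low}(\sigma_1+\sigma_2),$$
respectively. Put $\Pi_1=P_1\otimes Q_1$ and $J_1=\Pi_1J\Pi_1$. Then
$$J_1-\Pi_1/d=\Pi_1J_0\Pi_1=A_1+B_1^\Gamma+E_1,$$
where $A_1=\Pi_1A_0\Pi_1$, $B_1=\Pi_1^\Gamma B_0\Pi_1^\Gamma$, and $E_1=\frac12\Pi_1(E_0+E_0^\dagger)\Pi_1$. With $s_1=3200\epsilon$, we have three bounds.

- The operators $A_1$ and $B_1$ are $s_1$-light. This follows by splitting $A_0$ and $B_0$ into positive and negative parts and applying (5) and (6).
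- We have $\|E_1\|_2^2\le\|(\mathbb I\otimes Q_1)E_0\|_2^2=\mathrm{Tr}\,Q_1D^2\le s_1^2d$.
- Since $Q_1\sigma_jQ_1\le(800/d)\mathbb I$, inequality (7) gives $\|u(Q_1L'Q_1)\|_2\le80\epsilon\|L'\|_2$. Also, $\mathrm{Tr}\,\Pi_1J_0\Pi_1(L\otimes L')=\mathrm{Tr}\big((P_1LP_1)^{\mathsf T}u(Q_1L'Q_1)\big)$. By (2), $\|\widehat{\Pi_1J_0\Pi_1}\|_\infty\le s_1$.

*Truncation.* Let $\theta=1/d+2s_1$, and let $N$ be the positive part of $J_1-\theta\mathbb I$. Then $0\le J_1-N\le\theta\mathbb I$. The operator $J_1-N$ has the same rank as $J_1$, which is at most $m$.

Let $\Lambda$ be the projection onto the range of $N$, and let $r$ be its rank. By Proposition 3.1, $\|A_1\|_1\le s_1d$ and $\Pi_1/d+B_1^\Gamma-\theta\mathbb I\le-s_1\mathbb I$. Therefore
$$\mathrm{Tr}\,N=\mathrm{Tr}\,\Lambda(J_1-\theta\mathbb I)\le s_1d+s_1\sqrt{rd}-s_1r\le\tfrac54s_1d .$$

Let $P$ and $Q$ project onto $\mathrm{range}(P_1)\cap\mathrm{low}(\mathrm{Tr}_2N)$ and $\mathrm{range}(Q_1)\cap\mathrm{low}(\mathrm{Tr}_1N)$. Each of these spaces has codimension at most $4d/400$. Put $\Pi=P\otimes Q$ and $K=\Pi(J_1-N)\Pi$. Then $0\le K\le\theta\mathbb I$, the rank of $K$ is at most $m$, and
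$$H=K-\Pi/d=\Pi J_0\Pi-\Pi N\Pi .$$

By (5), $\Pi N\Pi$ is $500s_1$-light. Hence $\|\widehat H\|_\infty\le501s_1$ by Proposition 3.1. Since $\epsilon\ge1/d$, we also have $\|H\|_\infty\le\theta\le3s_1$. Finally, take
$$A=\Pi(A_1-N)\Pi,\qquad B=\Pi^\Gamma B_1\Pi^\Gamma,\qquad E=\Pi E_1\Pi .$$
All the claims hold with $s=501s_1$. ∎

We have made no attempt to optimize the constant $C$.

## 4 Lower bounds on the key length

Since $K$ has rank at most $m$, a small $m$ forces $\|H\|_2$ to be large. We bound $\|H\|_2$ from above. The terms $A$ and $E$ are easy to handle. The term $B^\Gamma$ is the one exploited in Section 2, and we control it through the positivity of $K$.

We use the following inequality. It is a case of the reflection positivity inequalities of Casini [5], and appears in this form in Mallick, Gulati, and Nechita [14, Proposition 6.3]. Their short argument is included in Appendix A.

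**Proposition 4.1.** *If $K\ge0$, then $\|K^\Gamma\|_4\le\|\widehat K\|_4$.*

**Proof** (of Theorem 1.2). The image of a pure state has rank at most $m$, so $\epsilon\ge1-m/d$ and $m\ge d/2$. For a small enough $c$, this proves both parts when $C\epsilon>1/100$.

We may thus apply Proposition 3.4 with $1/d\le s\le1/100$. Put
$$h=\|H\|_2,\qquad b=\|B\|_2,\qquad z=s\sqrt d .$$
By (2), both $|\mathrm{Tr}\,H|$ and $|\mathrm{Tr}\,\Pi H|$ are at most $sd$. It follows that $0.97d\le\mathrm{Tr}\,K\le1.01d$ and $\|K\|_2^2\le1+2s+h^2$. The rank bound gives $(\mathrm{Tr}\,K)^2\le m\|K\|_2^2$, and hence
$$d^2/m\le1.1\,(1+h^2).\tag{8}$$

Next, expand $h^2=\mathrm{Tr}\,H(A+B^\Gamma+E)$. Using $\|H\|_\infty\|A\|_1\le z^2$ and $\|E\|_2\le z$, we get
$$h^2\le z^2+hz+\mathrm{Tr}\,HB^\Gamma.\tag{9}$$
Similarly, $\|B^\Gamma\|_\infty\|A\|_1\le z^2$ gives $b^2=\mathrm{Tr}\,B^\Gamma(H-A-E)\le b(h+z)+z^2$. This implies
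$$b\le h+2z.\tag{10}$$
The two parts of the theorem come from two estimates of $\mathrm{Tr}\,HB^\Gamma$.

*Part (a).* The 4-norms of $\Pi^\Gamma/d$ and $\widehat\Pi/d$ are at most $\|\Pi\|_2/d\le1$. Also, $\|\widehat H\|_4^2\le\|\widehat H\|_\infty\|\widehat H\|_2\le sh$. By Proposition 4.1,
$$\|H^\Gamma\|_4\le\|K^\Gamma\|_4+1\le\|\widehat K\|_4+1\le\|\widehat H\|_4+2\le\sqrt{sh}+2 .$$
Hölder's inequality gives $\|B\|_{4/3}^2\le\|B\|_1\|B\|_2\le sdb$, and then
$$\mathrm{Tr}\,HB^\Gamma=\mathrm{Tr}\,H^\Gamma B\le\|H^\Gamma\|_4\|B\|_{4/3}\le(\sqrt{sh}+2)\sqrt{sdb}.$$

Suppose that $h\ge4z$. Then $b\le\frac32h$ by (10), and (9) yields
$$h^2\le z^2+hz+\sqrt{3/2}\;hz+\sqrt{6sdh}\le\tfrac58h^2+\sqrt{6sdh}.$$
Hence $h^3\le64sd$. Whether or not $h\ge4z$, we conclude that
$$h^2\le16\max\{s^2d,\ (sd)^{2/3}\}.$$
This maximum is at least 1, because $sd\ge1$. So (8) gives $d^2/m\le19\max\{s^2d,(sd)^{2/3}\}$. As $s=C\epsilon$, part (a) follows.

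*Part (b).* Here we use a Cauchy–Schwarz step like the one in the Stein–Tomas restriction argument. Since $K=\Pi/d+H$ is positive semidefinite and $B^\Gamma$ is Hermitian, Proposition 3.1 gives
$$(\mathrm{Tr}\,KB^\Gamma)^2\le\mathrm{Tr}\,K\cdot\mathrm{Tr}\,K(B^\Gamma)^2\le1.01d\left(\frac{b^2}d+s^3d\right).$$
Moreover, $|\mathrm{Tr}\,\Pi B^\Gamma|/d=|\mathrm{Tr}\,\Pi^\Gamma B|/d\le\|B\|_1/d\le s$. Put $x=s^{3/4}\sqrt d$, so that $s\le z^2\le x^2$. The last two bounds show that
$$\mathrm{Tr}\,HB^\Gamma\le1.01(b+x^2)+x^2 .$$

Suppose that $h\ge100x$. Then $b\le1.02h$ by (10), and (9) gives $h^2\le0.011h^2+1.031h$. This implies $h^2\le1.1$.

There are thus two cases. If $h^2\le1.1$, then (8) gives $m\ge d^2/3$. Otherwise $1.1<h^2<10^4x^2$, and (8) gives $d^2/m\le2.2h^2=O(\epsilon^{3/2}d)$. This proves part (b). ∎

The bound for schemes with ancilla follows by a reduction. Here we use the fact that Theorem 1.2 does not assume trace preservation.

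**Proof** (of Corollary 1.5). Let $d=2^n$ and $\omega=R(\mathbb I/d)$. Every $R(\rho)$ is within $2\epsilon$ of $\omega$. Since $(\mathbb I/d)\otimes\sigma_i\le\mathbb I/d$, the eigenvalues of $\omega$ satisfy $1/d\ge\omega_1\ge\omega_2\ge\cdots$.

Identify the output space with $\mathbb C^d\otimes\mathbb C^{2^a}$ so that the eigenvector numbered $j+dl$ is $|j\rangle|l\rangle$, for $1\le j\le d$ and $0\le l<2^a$. Then $\mathrm{Tr}_2\,\omega$ is diagonal, with entries $\nu_1\ge\dots\ge\nu_d$ given by $\nu_j=\sum_l\omega_{j+dl}$. By telescoping, $\nu_1-\nu_d\le\omega_1$. Since $\nu_d\le1/d$, we get $\nu_1\le2/d$.

Let $e$ be the number of entries $\nu_j$ that are at least $1/(2d)$. Then $1\le2e/d+(d-e)/(2d)$, so $e\ge d/3$. Define $V=\sum_{j\le e}(e\nu_j)^{-1/2}|j\rangle\langle j|$, an operator from $\mathbb C^d$ to $\mathbb C^e$. It satisfies $\|V\|_\infty^2\le6$ and $V(\mathrm{Tr}_2\,\omega)V^\dagger=\mathbb I/e$.

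Restrict the map $\rho\mapsto V(\mathrm{Tr}_2R(\rho))V^\dagger$ to inputs supported on a fixed $e$-dimensional subspace. The result is a $12\epsilon$-randomizing map on $\mathrm L(\mathbb C^e)$. It has at most $4^am$ Kraus operators, as the ancilla and the partial trace each contribute a factor $2^a$. Since $e^{-1/4}\le12\epsilon\le1/2$, Theorem 1.2(a) gives $4^am=\Omega(d/\epsilon^2)$. ∎

## A Proofs of two matrix inequalities

Let $J_V$ be the Choi matrix of the map $L\mapsto VLV^\dagger$, and let $F$ be the operator that swaps the two tensor factors. Every positive semidefinite operator on $\mathbb C^d\otimes\mathbb C^d$ is a sum of operators $J_V$. Direct calculation gives $\mathrm{Tr}_1J_V=VV^\dagger$ and $\mathrm{Tr}_2J_V=(V^\dagger V)^{\mathsf T}$, as well as
$$J_V^\Gamma=(\mathbb I\otimes V)F(\mathbb I\otimes V^\dagger),\qquad J_V^\Gamma J_W^\Gamma=V^\dagger W\otimes VW^\dagger.\tag{11}$$

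**Proof** (of Proposition 3.1). Write $M=\sum_k\pm J_{V_k}$ with $\sum_kV_kV_k^\dagger\le s\mathbb I$ and $\sum_kV_k^\dagger V_k\le s\mathbb I$. Then $\|M\|_1\le\sum_k\mathrm{Tr}\,V_kV_k^\dagger\le sd$.

For any $L$ and $L'$, Cauchy–Schwarz gives
$$|\mathrm{Tr}\,\widehat M(L)L'|\le\Big(\sum_k\|V_kL\|_2^2\Big)^{1/2}\Big(\sum_k\|V_k^\dagger L'\|_2^2\Big)^{1/2}\le s\|L\|_2\|L'\|_2 .$$
Thus $\|\widehat M\|_\infty\le s$.

Since $\pm F\le\mathbb I$, equation (11) shows that $\pm M^\Gamma\le\mathbb I\otimes\sum_kV_kV_k^\dagger\le s\mathbb I$.

Finally, by (2), (11), and Cauchy–Schwarz,
$$|\mathrm{Tr}\,H(M^\Gamma)^2|\le\|\widehat H\|_\infty\sum_{k,l}\|V_k^\dagger V_l\|_2\|V_kV_l^\dagger\|_2\le\|\widehat H\|_\infty\Big\|\sum_kV_kV_k^\dagger\Big\|_2\Big\|\sum_kV_k^\dagger V_k\Big\|_2 .$$
Here we used the identity $\sum_{k,l}\|V_k^\dagger V_l\|_2^2=\|\sum_kV_kV_k^\dagger\|_2^2$, and the same identity for the adjoints. Each of the last two norms is at most $s\sqrt d$. ∎

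**Proof** (of Proposition 4.1). Write $K=\sum_iJ_{V_i}$, and let $t_{ijkl}=\mathrm{Tr}\,V_i^\dagger V_jV_k^\dagger V_l$. The map $\widehat K$ has matrix $\sum_iV_i\otimes\overline{V_i}$, so $\|\widehat K\|_4^4=\sum|t_{ijkl}|^2$. By (11) and Cauchy–Schwarz,
$$\|K^\Gamma\|_4^4=\mathrm{Tr}\,(K^\Gamma)^4=\sum_{i,j,k,l}t_{ijkl}\,t_{jkli}\le\sum_{i,j,k,l}|t_{ijkl}|^2 .\qquad∎$$

## B A construction of the parity checks

We prove Proposition 2.3 by the puncturing method of Solomon and Stiffler [18].

Let $\ell=\lceil n/(2^t-1)\rceil$. The hypothesis $t2^t\le n$ gives $\ell\ge t$. The number $r=\ell(2^t-1)-n$ satisfies $0\le r<2^t$, so $r=\sum_{j\in T}2^j$ for some $T\subseteq\{0,\dots,t-1\}$.

Start with the matrix whose columns are the non-zero vectors of $\mathrm{GF}(2)^t$, each repeated $\ell$ times. Every non-zero combination of its rows has weight $\ell2^{t-1}$.

For each $j\in T$, delete one copy of every non-zero vector supported on the first $j$ coordinates. There are enough copies, since $|T|\le t\le\ell$. The step for $j$ removes $2^j-1$ columns. It lowers each weight by at most $2^{j-1}$, because a linear functional equals 1 on at most half of any subspace.

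Now $n+|T|$ columns remain. Delete any $|T|$ of them, and call the result $G$. For every $u\ne0$,
$$|uG|\ge\ell2^{t-1}-\frac r2-t=\frac{n+\ell}2-t\ge\frac n2+\frac n{2(2^t-1)}-t .$$
The initial matrix has fewer than $2n$ columns, so the construction takes polynomial time. ∎
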